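# A short proof of Thibault's theorem on the sweeping process with bounded truncated retraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** L. Thibault proved that the sweeping process by closed convex sets of a Hilbert space has a unique right-continuous solution of bounded variation under two assumptions: the retraction of the sets, truncated to a ball, is controlled by a Radon measure, and the iterated projections of the initial point stay in a smaller concentric ball. We give a short self-contained proof of this theorem, including its estimates. The velocity of the solution is found as a common point of a family of bounded closed convex subsets of $L^2$, each of which is nonempty by a single run of the catching-up algorithm. No Cauchy estimate is needed, and the atoms of the measure require no separate treatment.

2020 *Mathematics Subject Classification.* Primary 34A60; Secondary 34G25, 49J53.

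*Keywords and phrases.* Sweeping process, Measure differential inclusion, Truncated retraction, Catching-up algorithm, Brezis–Ekeland–Nayroles principle, Finite intersection property.

## 1 Introduction

J.J. Moreau's sweeping process describes a point dragged along by a moving closed convex set $C(t)$ of a Hilbert space $H$. When the set may jump, the motion on $I=[T_0,T]$ is governed by the measure differential inclusion

$$
\begin{cases} du\in -N\big(C(t);u(t)\big),\\ u(t)\in C(t)\quad\text{for all } t\in I,\\ u(T_0)=u_0\in C(T_0).\end{cases} \tag{1.1}
$$

Moreau [7] solved (1.1) when, for $s\le t$, every point of $C(s)$ lies within distance $\mu(]s,t])$ of $C(t)$, where $\mu$ is a positive Radon measure. This excludes motions as simple as the rotation of a half-space. L. Thibault [12, Theorem 4.1] showed that it is enough to impose the condition on the points of $C(s)$ of norm at most $\rho$, provided that $u_0$ and its iterated projections have norm at most some $\rho_0<\rho$. That result, stated below as Theorem 4.1, is the subject of this paper. Related results for prox-regular sets with bounded truncated variation are due to F. Nacry and L. Thibault [8].

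The proof in [12] builds on Moreau's and has four stages:

1. Nested subdivisions of $I$ are constructed from the level sets of $t\mapsto\mu(]T_0,t])$.
2. An inequality for projections is summed over two subdivisions at once, to show that the step approximations form a Cauchy sequence.
3. A second sequence of approximations yields a weak limit of velocities, and the constraint is checked separately at the atoms of $\mu$ and at the other points.
4. The inclusion is recovered from a semicontinuity property of directional derivatives of distance functions.

For untruncated retraction, V. Recupero [10] gave another proof, which also covers sets that are not right-continuous. It first solves the Lipschitz case by convergence of the catching-up algorithm, and then reaches the general case by reparametrizing time and filling the jumps with convex-valued geodesics.

Our starting point is the principle of H. Brezis and I. Ekeland [1] and B. Nayroles [9], which describes solutions as the zeros of a nonnegative convex functional. It has been used for existence proofs for gradient flows, for instance in [4]. Closest to our method is the work of U. Stefanelli [11], who uses such a functional to prove convergence of time discretizations for absolutely continuous evolutions in hardening elastoplasticity. Weak compactness is applied to the catching-up algorithm, in the Lipschitz case, by M. Kunze and M.D.P. Monteiro Marques [5]. Integral formulations of discontinuous convex sweeping processes appear in [10] and [2, Section 9]. Recently, J.G. Garrido and E. Vilches [3] established a Brezis–Ekeland–Nayroles principle for prox-regular sweeping processes of bounded variation. They use it for characterization and for stability under uniform limits, and leave aside its use as an existence mechanism.

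We show that this point of view removes most of the work from the proof of Thibault's theorem. We test the normal cone inequality only against $C(t)\cap\rho\mathbb B$. Its integrated defect is then a finite, continuous and convex function $J$ of the velocity. For *any* subdivision with steps at most $h$, the catching-up velocity $w$ satisfies

$$
J(w)\le(\mu\otimes\mu)\big(\{(t,s)\in I^2:\ t<s\le t+h\}\big).
$$

The right-hand side tends to zero with $h$, whatever the atoms of $\mu$, because the strip does not meet the diagonal. Since the subdivision is arbitrary, the constraint can also be met exactly at any finitely many prescribed times. The finite intersection property then gives a solution. Of the four stages above, only the algorithm and weak compactness in $L^2$ remain. The proof needs no change of time, selection theorem or pointwise differentiation of measures.

The algorithm, its interpolation and the uniqueness argument are Moreau's, and $J$ is a functional of Brezis–Ekeland–Nayroles type. Our contribution is the existence argument just described, which we have not found in the literature. No result on sweeping processes is assumed.

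Section 2 fixes the notation and the concept of solution. Section 3 proves an energy inequality and uniqueness. Existence is proved in Section 4.

## 2 Normal cone, truncated excess and concept of solution

Throughout, $H$ is a real Hilbert space, not necessarily separable, $\mathbb B$ is its closed unit ball, and $I=[T_0,T]$ with $T_0<T$. A positive Radon measure $\nu$ on $I$ is a finite positive Borel measure, and $L^p_\nu(I,H)$ is the corresponding Bochner space.

### 2.1 Convex sets

Let $S\subset H$ be nonempty, closed and convex. We write $d(x,S)$ for the distance from $x$ to $S$ and $\operatorname{proj}_S(x)$ for the nearest point. The normal cone at $x\in S$ is

$$
N(S;x):=\{\zeta\in H:\ \langle\zeta,y-x\rangle\le0\ \text{ for all } y\in S\}.
$$

We use two classical facts. The first is that

$$
x-\operatorname{proj}_S(x)\in N\big(S;\operatorname{proj}_S(x)\big)\quad\text{for all } x\in H. \tag{2.1}
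$$

The second is that every bounded closed convex subset of a Hilbert space is weakly compact.

For $\rho\in\,]0,+\infty]$, the truncated excess of $S$ over a nonempty set $S'$ is

$$
\operatorname{exc}_\rho(S,S'):=\sup_{x\in S\cap\rho\mathbb B}d(x,S').
$$

Here $\rho\mathbb B=H$ if $\rho=+\infty$, and the excess is $0$ if $S\cap\rho\mathbb B$ is empty.

### 2.2 Upper integral

The upper integral will spare us a measurability check. Let $\mu$ be a positive Radon measure on $I$. If $f:I\to\mathbb R$ and $|f|$ is bounded by a $\mu$-integrable function, put

$$
\int^* f\,d\mu:=\inf\Big\{\int_I\varphi\,d\mu:\ \varphi\in L^1_\mu(I,\mathbb R),\ \varphi\ge f\ \ \mu\text{-a.e.}\Big\}.
$$

Directly from the definition, this quantity is finite, monotone and sublinear in $f$, and $\int^*(f+\varphi)\,d\mu=\int^*f\,d\mu+\int_I\varphi\,d\mu$ for integrable $\varphi$. Moreover,

$$
f\ge0\ \text{ and }\ \int^* f\,d\mu\le0\quad\Longrightarrow\quad f=0\ \ \mu\text{-a.e.} \tag{2.2}
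$$

Indeed, choose integrable majorants $\varphi_n$ of $f$ whose integrals tend to $0$. Then $0\le f\le\inf_n\varphi_n$ almost everywhere, and $\inf_n\varphi_n$ has integral $0$.

### 2.3 Concept of solution

Let $C:I\rightrightarrows H$ have nonempty closed convex values, and let $u_0\in C(T_0)$.

**Definition 2.1.** *A mapping $u:I\to H$ is a solution of (1.1) if $u(t)\in C(t)$ for all $t\in I$, and there are a positive Radon measure $\nu$ on $I$ and $v\in L^1_\nu(I,H)$ such that*

$$
u(t)=u_0+\int_{]T_0,t]}v\,d\nu\quad\text{for all } t\in I,
$$

$$
-v(t)\in N\big(C(t);u(t)\big)\quad\text{for }\nu\text{-a.e. } t\in I.
$$

One may always take $v(T_0)=0$. The first identity then says exactly that $u$ is right-continuous and of bounded variation, that $u(T_0)=u_0$, and that $v$ is a density of the differential measure $du$ with respect to $\nu$.

Definition 2.1 of [12] asks in addition that $\nu$ be equivalent to a measure controlling the truncated retraction. We prove uniqueness among solutions with arbitrary $\nu$, and existence with $\nu$ equal to the given controlling measure. The theorem therefore holds with either definition.

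## 3 Basic properties of solutions

The following inequality is a form of Moreau's chain rule [6]. It gives both uniqueness and the convexity needed in the next section.

**Lemma 3.1.** *Let $\nu$ be a positive Radon measure on $I$, let $w\in L^1_\nu(I,H)$, and put $W(t):=\int_{]T_0,t]}w\,d\nu$. Then*

$$
\|W(t)\|^2\le2\int_{]T_0,t]}\langle w(s),W(s)\rangle\,d\nu(s)\quad\text{for all } t\in I.
$$

**Proof.** By Fubini's theorem, the left-hand side is the $\nu\otimes\nu$-integral of the symmetric function $(r,s)\mapsto\langle w(r),w(s)\rangle$ over the square $]T_0,t]^2$. The right-hand side is the sum of its integrals over the triangles $\{r\le s\}$ and $\{s\le r\}$ of that square. These triangles cover the square and overlap only on the diagonal, where the function is nonnegative. ∎

**Proposition 3.1.** *If the sets $C(t)$ are nonempty, closed and convex, then (1.1) has at most one solution.*

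**Proof.** Let $u_1,u_2$ be solutions, with pairs $(\nu_1,v_1)$ and $(\nu_2,v_2)$. Put $\nu:=\nu_1+\nu_2$, let $f_j\ge0$ be a density of $\nu_j$ with respect to $\nu$, and set $w_j:=f_jv_j$. Then $u_j(t)=u_0+\int_{]T_0,t]}w_j\,d\nu$.

The function $f_j$ vanishes $\nu$-a.e. on any $\nu_j$-null set, and $N(C(t);u_j(t))$ is a cone containing $0$. Hence $-w_j(t)\in N(C(t);u_j(t))$ for $\nu$-a.e. $t$. Testing each inclusion with the other solution and adding gives

$$
\langle w_1-w_2,u_1-u_2\rangle\le0\quad\nu\text{-a.e.}
$$

Lemma 3.1, applied to $w_1-w_2$, yields $u_1=u_2$. ∎

## 4 Existence theorem

In this section $C:I\rightrightarrows H$ has nonempty closed convex values and $u_0\in C(T_0)$. We assume that there are a positive Radon measure $\mu$ on $I$, a real $\rho_0\ge\|u_0\|$ and $\rho\in\,]\rho_0,+\infty]$ such that

$$
\operatorname{exc}_\rho\big(C(s),C(t)\big)\le\mu(]s,t])\quad\text{for all } s\le t\text{ in } I, \tag{A1}
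$$

$$
\big\|\big(\operatorname{proj}_{C(t_k)}\circ\cdots\circ\operatorname{proj}_{C(t_1)}\big)(u_0)\big\|\le\rho_0\quad\text{for all } k\ge1\text{ and } t_1<\dots<t_k\text{ in } I. \tag{A2}
$$

Decreasing $\rho$ preserves (A1), so we take $\rho$ finite without loss of generality. The sets $K(t):=C(t)\cap\rho\mathbb B$ are then bounded, and they are nonempty by (A2) with $k=1$.

For $v$ in the Hilbert space $E:=L^2_\mu(I,H)$, define the trajectory $u_v$, its gap $g_v$ and its total gap $J(v)$ by

$$
u_v(t):=u_0+\int_{]T_0,t]}v\,d\mu,\qquad
g_v(t):=\sup_{z\in K(t)}\langle v(t),u_v(t)-z\rangle,\qquad
J(v):=\int^*g_v\,d\mu .
$$

Note that

$$
\|u_v(t)-u_0\|\le\int_I\|v\|\,d\mu\le\mu(I)^{1/2}\|v\|_E. \tag{4.1}
$$

Thus $v\mapsto u_v(t)$ is affine and continuous for each $t$. Also $|g_v|$ is bounded by a constant multiple of $\|v(\cdot)\|$, so $J(v)$ is a well-defined real number.

**Lemma 4.1.** *The function $J:E\to\mathbb R$ is convex and continuous.*

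**Proof.** Write

$$
J(v)=\int_I\langle v,u_0\rangle\,d\mu+\int_I\langle v,u_v-u_0\rangle\,d\mu+\int^*\sup_{z\in K(t)}\langle-v(t),z\rangle\,d\mu(t).
$$

The first term is linear and continuous. The second is a quadratic form, continuous by (4.1) and nonnegative by Lemma 3.1, hence convex. The third is sublinear and at most $\rho\,\mu(I)^{1/2}\|v\|_E$, hence convex and Lipschitz. ∎

Now take any subdivision $T_0=t_0<t_1<\dots<t_n=T$ and run Moreau's catching-up algorithm:

$$
x_0:=u_0,\qquad x_i:=\operatorname{proj}_{C(t_i)}(x_{i-1})\quad(1\le i\le n).
$$

Put $m_i:=\mu(]t_{i-1},t_i])$. Let $w_i:=(x_i-x_{i-1})/m_i$ if $m_i>0$, and $w_i:=0$ otherwise. The *catching-up velocity* $w\in E$ is given by $w(T_0):=0$ and $w:=w_i$ on $]t_{i-1},t_i]$.

**Lemma 4.2.** *Under (A1) and (A2), the catching-up velocity of any subdivision satisfies:*

*(a) $\|w(t)\|\le1$ for all $t\in I$;*

*(b) $u_w(t_i)=x_i\in C(t_i)\cap\rho_0\mathbb B$ for $0\le i\le n$;*

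*(c) $g_w(t)\le\mu(]t,t_i])$ for $1\le i\le n$ and $t\in\,]t_{i-1},t_i]$.*

**Proof.** By (A2) and $\|u_0\|\le\rho_0$, each $x_i$ lies in $C(t_i)\cap\rho_0\mathbb B$. So (A1) gives

$$
\|x_i-x_{i-1}\|=d\big(x_{i-1},C(t_i)\big)\le m_i.
$$

Hence $\|w_i\|\le1$ and $x_i-x_{i-1}=m_iw_i$, also when $m_i=0$. This proves (a) and (b).

For (c), let $t\in\,]t_{i-1},t_i]$ and $z\in K(t)$, and put $y:=\operatorname{proj}_{C(t_i)}(z)$. Then

$$
\langle w_i,u_w(t)-z\rangle=\langle w_i,u_w(t)-x_i\rangle+\langle w_i,x_i-y\rangle+\langle w_i,y-z\rangle .
$$

The first term on the right equals $-\mu(]t,t_i])\,\|w_i\|^2\le0$. The second is nonpositive, since $y\in C(t_i)$ and $-w_i\in N(C(t_i);x_i)$ by (2.1). The third is at most $\|y-z\|$, which is at most $\mu(]t,t_i])$ by (A1). ∎

**Theorem 4.1** (Thibault [12, Theorem 4.1]). *Let $C:I\rightrightarrows H$ have nonempty closed convex values and let $u_0\in C(T_0)$. Suppose that (A1) and (A2) hold for a positive Radon measure $\mu$ on $I$, a real $\rho_0\ge\|u_0\|$ and some $\rho\in\,]\rho_0,+\infty]$.*

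*Then (1.1) has exactly one solution $u$. It is right-continuous and of bounded variation, it satisfies Definition 2.1 with $\nu=\mu$, and for all $s\le t$ in $I$,*

$$
\|u(t)-u(s)\|\le\mu(]s,t]),\qquad\|u(t)\|\le\min\big\{\rho_0,\ \|u_0\|+\mu(]T_0,T])\big\}. \tag{4.2}
$$

**Proof.** Uniqueness is Proposition 3.1. For existence, take $\rho$ finite as above. Given a finite set $F\subset I$ and $\varepsilon>0$, let $\mathcal S(F,\varepsilon)$ be the set of all $v\in E$ such that

$$
\|v(t)\|\le1\ \ \mu\text{-a.e.},\qquad u_v(t)\in C(t)\cap\rho_0\mathbb B\ \text{ for all } t\in F,\qquad J(v)\le\varepsilon .
$$

**Step 1. Each set $\mathcal S(F,\varepsilon)$ is nonempty.** As $h\downarrow0$, the strips

$$
D_h:=\{(t,s)\in I^2:\ t<s\le t+h\}
$$

decrease to the empty set. So we can fix $h>0$ with $(\mu\otimes\mu)(D_h)\le\varepsilon$. Take a subdivision that contains $F$ and has steps at most $h$, and let $w$ be its catching-up velocity. By Lemma 4.2(a) and (b), $w$ satisfies the first two conditions. By Lemma 4.2(c) and $g_w(T_0)=0$,

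$$
J(w)\le\int_I\mu\big(]t,t+h]\cap I\big)\,d\mu(t)=(\mu\otimes\mu)(D_h)\le\varepsilon .
$$

**Step 2. The sets $\mathcal S(F,\varepsilon)$ have a common point.** They are bounded in $E$, and they are closed and convex by (4.1) and Lemma 4.1. Hence they are weakly compact. Since

$$
\mathcal S(F,\varepsilon)\cap\mathcal S(F',\varepsilon')=\mathcal S\big(F\cup F',\min\{\varepsilon,\varepsilon'\}\big),
$$

Step 1 shows that they have the finite intersection property. Thus some $v$ belongs to all of them. With $u:=u_v$, this means that

$$
\|v(t)\|\le1\ \ \mu\text{-a.e.},\qquad u(t)\in C(t)\cap\rho_0\mathbb B\ \text{ for all } t\in I,\qquad J(v)\le0. \tag{4.3}
$$

**Step 3. The mapping $u$ is a solution.** The constraint and the estimates (4.2) follow from the first two properties in (4.3). Since $u(t)\in K(t)$, we have $g_v\ge0$ on $I$. As $J(v)\le0$, (2.2) gives $g_v(t)=0$ for $\mu$-a.e. $t$.

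Fix such a $t$ and any $y\in C(t)$. Because $\|u(t)\|\le\rho_0<\rho$, the point $z:=u(t)+\theta(y-u(t))$ lies in $K(t)$ for small $\theta\in\,]0,1]$. Therefore

$$
\theta\,\langle-v(t),y-u(t)\rangle=\langle v(t),u(t)-z\rangle\le g_v(t)=0 .
$$

So $-v(t)\in N(C(t);u(t))$, and $u$ satisfies Definition 2.1 with $\nu=\mu$. ∎

As noted in [12], Moreau's theorem for untruncated retraction is a special case.

**Corollary 4.1** (Moreau [7]). *Let $C$ have nonempty closed convex values and let $u_0\in C(T_0)$. If (A1) holds with $\rho=+\infty$, then all conclusions of Theorem 4.1 hold with $\rho_0:=\|u_0\|+\mu(]T_0,T])$.*

**Proof.** With $t_0:=T_0$, the $i$-th projection in (A2) moves the point by at most $\mu(]t_{i-1},t_i])$. Summing over $i$ gives (A2). ∎

The proof of Theorem 4.1 did not use convergence of the algorithm. Convergence can be read off afterwards, with an error bound of the kind obtained by Moreau [7] in the untruncated case.

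**Corollary 4.2.** *Under the assumptions of Theorem 4.1, let $u$ be the solution and let $w$ be the catching-up velocity of any subdivision $T_0=t_0<\dots<t_n=T$. Then*

$$
\sup_{t\in I}\|u_w(t)-u(t)\|^2\le4\,\mu(]T_0,T])\,\max_{1\le i\le n}\mu(]t_{i-1},t_i[).
$$

**Proof.** Let $v$ be as in (4.3), and put $p(t):=\operatorname{proj}_{C(t)}(u_w(t))$. For $\mu$-a.e. $t$ we have $\langle v(t),u(t)-p(t)\rangle\le0$ and $\|v(t)\|\le1$, so

$$
\langle v(t),u(t)-u_w(t)\rangle\le\|p(t)-u_w(t)\|=d\big(u_w(t),C(t)\big).
$$

Since $u(t)\in K(t)$, Lemma 4.2(c) then gives, for $\mu$-a.e. $t\in\,]t_{i-1},t_i]$,

$$
\langle w(t)-v(t),u_w(t)-u(t)\rangle\le\mu(]t,t_i])+d\big(u_w(t),C(t)\big).
$$

The right-hand side vanishes at $t=t_i$. For $t<t_i$ it is at most $2m_i$, because

$$
d\big(u_w(t),C(t)\big)\le\|u_w(t)-x_{i-1}\|+d\big(x_{i-1},C(t)\big)\le2\mu(]t_{i-1},t]).
$$

By Lemma 3.1, $\|u_w(t)-u(t)\|^2\le4\sum_i m_i\,\mu(]t_{i-1},t_i[)$ for all $t\in I$. Finally, $\sum_i m_i=\mu(]T_0,T])$. ∎

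**Conclusion.** For closed convex moving sets satisfying (A1) and (A2), existence and uniqueness rest on two elementary inequalities. Lemma 3.1 gives uniqueness and the convexity of the total gap. Lemma 4.2(c) makes that gap small on every fine subdivision. Weak compactness then yields the solution and both of its estimates at once. Convexity of the sets $C(t)$ is essential to this argument, and we make no claim about prox-regular sets.
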